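# On the number of Bandelt and Dress clusters of a sequence of path-based dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dissimilarity $\delta$ on $n$ points defines a sequence $(\delta_\ell)$ of path-based dissimilarities that decreases to its subdominant ultrametric. Bertrand and Diatta proved that the Apresjan hierarchies of the $\delta_\ell$ are nested, so that together they contain fewer than $2n$ clusters. They also observed that the Bandelt and Dress weak hierarchies of the $\delta_\ell$ need not be nested. Here, we determine how large the union of these weak hierarchies can be, up to a polylogarithmic factor. First, for every $L\le\sqrt n$, we construct a dissimilarity whose first $L$ weak hierarchies contain $\Omega(Ln^2)$ distinct clusters. This is optimal up to a constant factor. Second, we prove that the whole sequence never contains more than $O(n^{5/2}\log^5 n)$ distinct clusters. The worst-case size of the union is therefore $n^{5/2+o(1)}$.

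*Keywords:* Weak hierarchy, Path-based dissimilarities, Interval convexity, Threshold graph, Extremal set system

## 1. Introduction

Weak hierarchies extend hierarchies by allowing clusters to overlap, while keeping their number at most quadratic [2, 7]. Each dissimilarity defines one of them, namely the collection of its Bandelt and Dress clusters. Bertrand and Diatta [3] applied this construction, as well as that of Apresjan, to the path-based dissimilarities $\delta_\ell$ of [11, 12]. The value $\delta_\ell(x,y)$ is the least possible largest jump along a path of at most $\ell$ edges from $x$ to $y$. The same powers of threshold graphs underlie the $k$-linkage method of Culbertson et al. [6], whose clusters are maximal cliques.

The main theorem of [3] states that the Apresjan hierarchies of the $\delta_\ell$ increase with $\ell$ up to the single-link hierarchy. For the weak hierarchies, a five-point example [3, Remark 8] shows that monotonicity fails, and filtrations are obtained by retaining only clusters of $\delta$ itself. This leaves open whether the nesting theorem survives in an approximate form, for instance with all the weak hierarchies lying in one collection of quadratic size. To our knowledge, the only available bounds on the worst-case size of their union are the evident ones, of orders $n^2$ and $n^3$.

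The present paper determines the exponent. Let $N(n,L)$ be the largest number of distinct Bandelt and Dress clusters of $\delta_1,\dots,\delta_L$, over all dissimilarities $\delta$ on $n$ points. We obtain:

- A construction showing that $N(n,L)=\Theta(Ln^2)$ for $1\le L\le\sqrt n$. In this range, the number of clusters can be of the same order as for $L$ unrelated dissimilarities;
- The bound $N(n,L)=O(n^{5/2}\log^5 n)$ for all $L$. Thus the construction is optimal for the whole sequence, up to a polylogarithmic factor.

The paper proceeds as follows. Section 2 translates the definitions into the language of threshold graphs. Section 3 gives the construction. Section 4 studies the paths that run through a cluster. Sections 5 and 6 prove the upper bound by counting clusters with two and with three distant extremities, respectively. Section 7 discusses consequences for the framework of [3].

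## 2. Background

Let $\delta$ be a dissimilarity on a set $S$ of size $n$. We call *$\ell$-cluster* a Bandelt and Dress cluster of $\delta_\ell$, that is, a nonempty set $C$ such that

$$\delta_\ell(x,y)<\max\{\delta_\ell(x,z),\delta_\ell(y,z)\}\qquad\text{for all }x,y\in C,\ z\notin C. \tag{1}$$

These are the nonempty members of the interval convexity denoted by $\mathrm{conv}(M_\ell)$ in [3].

**Notation 1.** We view a threshold $t$ as a time. The graph $\Gamma_t$ joins $x$ and $y$ when $\delta(x,y)\le t$, and $d_t$ is its graph distance, possibly infinite. When $\ell$ is understood, $x$ and $y$ are *close* at time $t$ if $d_t(x,y)\le\ell$, or equivalently if $\delta_\ell(x,y)\le t$.

If $\delta$ is positive on pairs of distinct points, then (1) reads as follows.

**(WC)** *Two points of $C$ that are close at time $t$ to a same point outside $C$ are already close before time $t$.*

Let $C$ be an $\ell$-cluster with at least two points. Its *birth* is the time $t=\mathrm{diam}_{\delta_\ell}(C)$, and a pair $a,b\in C$ is *diametral* if $\delta_\ell(a,b)=t$. The next facts are immediate from (1); see also [3, Proposition 18].

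**Proposition 1.** The cluster $C$ consists of the points that are close to both $a$ and $b$ at its birth, and every $\ell$-cluster containing $a$ and $b$ contains $C$. Consequently, $N(n,L)\le L\binom{n+1}{2}$.

## 3. A dissimilarity with many clusters

We let points move in a tree, and we create an edge whenever two of them come within distance $s$. Fix integers $K,s,P\ge1$. Each point $x$ has a label and an initial height $h_0(x)$. The ground set consists of:

- the *probes* $a_1,\dots,a_P$, with label $3K$ and initial height $0$;
- the *spine*, made of points with label $3K$ and initial heights $0,1,\dots,8Ks-1$;
- for $K\le i<3K$, the *leg* $i$, made of points with label $i$ and initial heights $s,2s,\dots,3is$.

Thus $n=P+8Ks+3K(4K-1)$. The system runs through the *states* $(m,c)$, with $0\le m<K$ and $0\le c\le s$, in lexicographic order. In state $(m,c)$, put

$$H=2ms+c,\qquad T_i=(3i-m)s,\qquad Z_i=H+T_i .$$

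Note that $T_i>H$. The height $h(x)$ is $\max\{H,h_0(x)\}$ on the spine, and $\max\{H,\min(h_0(x),T_i)\}$ on leg $i$. Let $\rho(x,y)=|h(x)-h(y)|$ if $x$ and $y$ have the same label. Otherwise, with $i$ the smaller label, let

$$\rho(x,y)=\max\{|h(x)-h(y)|,\ h(x)+h(y)-Z_i\}.$$

This is the distance in a tree whose $i$-th branch leaves the trunk at height $Z_i/2$. Since $h(x)-Z_i\le -H$ on leg $i$, we have

$$\rho(x,y)\le\max\{h(x),h(y)\}-H\qquad\text{whenever } h(x),h(y)\ge H. \tag{2}$$

The evolution is divided into *steps*. In state $(0,0)$, the non-probes are inserted one at a time by nondecreasing height, and then $a_1,\dots,a_P$ are inserted. Each change of state begins with a *main step*, which updates $H$, $T_i$ and $Z_i$ while the probes stay at the former height $H$. There are two kinds of main step:

- a *zip*, from $(m,c)$ to $(m,c+1)$, increases $H$ and every $Z_i$ by $1$;
- a *cut*, from $(m,s)$ to $(m+1,0)$, increases $H$ by $s$, decreases every $T_i$ by $s$, and leaves every $Z_i$ unchanged.

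The main step is followed by $P$ *probe steps*, in which $a_1,\dots,a_P$ move in turn to the new height $H$.

After each step, join the inserted points with $\rho\le s$. No edge ever disappears. Indeed, distances between non-probes never increase, since a main step at most folds the tree and projects these points onto a subtree. A probe stays within $s$ of the other probes and of the points of height $H$, and its distance to the higher points never increases.

Let $\delta(x,y)$ be the number of the first step at which $x$ and $y$ are joined, or a larger constant if this never happens.

**Proposition 2.** After each step, two inserted points are close if and only if $\rho(x,y)\le\ell s$.

PROOF. Necessity is the triangle inequality. For sufficiency, we use induction on $\ell$. Assume that $s<\rho(x,y)\le\ell s$ and $h(x)\ge h(y)$. If $h(x)<H+s$, both points are within $s$ of a spine point of height $H$. Otherwise, some point $x'$ lies at distance exactly $s$ below $x$ in the tree, because the heights exceeding $H$ on a leg are multiples of $s$. Then $\rho(x',y)\le\max\{s,\rho(x,y)-s\}\le(\ell-1)s$. □

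**Proposition 3.** Let $(m,c)$ be a state with $c<s$, and mark its parameters with a star. Let $1\le k\le P$, let $\ell$ be a positive multiple of $3$, and put $b^*=H^*+\ell s$. Then the set $C$ formed by $a_1,\dots,a_k$ and by the non-probes of height at most $b^*$ in this state is an $\ell$-cluster.

PROOF. Let $t^*$ be the step at which $a_k$ reaches height $H^*$. By (2), all points of $C$ are then close, so we only have to check (WC) up to step $t^*$.

Call *outer* a non-probe outside $C$. Up to $t^*$, outer points have height greater than $b^*$. We claim that a point $x\in C$ is close to no outer point $z$ in either of the following situations:

(a) $h(x)\le H^*$;

(b) $x$ is on leg $i$ and $h(x)\ge T_i^*$.

This is clear for (a). In case (b), the height of $x$ in the starred state is $T_i^*$, so the whole leg $i$ lies in $C$. Hence $z$ has another label, and $\rho(x,z)>T_i^*+b^*-Z_i^*=\ell s$. Note that (b) holds whenever $x\in C$ and $h(x)>b^*$.

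Suppose now that $x,y\in C$ become close at some step, and that $z\notin C$ is close to both of them after this step.

*Case 1: $z$ is outer.* By the claim, $H^*<h(x),h(y)\le b^*<h(z)$, so the step is not the insertion of $x$ or $y$. Neither point has moved, since a point of $C$ that has just moved satisfies (a) or (b). Therefore the step is a zip. Up to exchanging $x$ and $y$, the point $x$ has the smaller label $i$, and $h(x)+h(y)-Z_i=\ell s$. If the label of $z$ is not $i$, then $\rho(x,z)\ge h(x)+h(z)-Z_i>\ell s$. If it is $i$, then $\rho(y,z)\ge h(y)+h(z)-Z_i>\ell s$. Both conclusions are contradictory.

*Case 2: $z$ is a probe.* It is inserted after all the points of $C$. If the step is a probe step, say of $x$, then $z$ occupies the former position of $x$, and so is not close to $y$.

Thus the step is a main step. Let $H'$ be the former value of $H$, which is the height of $z$. By (2), one of $x,y$ had height greater than $H'+\ell s$ before the step. Being close to $z$, it now has height at most $H'+\ell s$. So the step is a cut from a state $(m',s)$, and this point has dropped from $(3i-m')s$ to $(3i-m'-1)s$ for some $i$. As $H'=(2m'+1)s$, we get $3i-m'-1=2m'+1+\ell$, which is impossible modulo $3$. □

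**Theorem 4.** *Uniformly for $1\le L\le\sqrt n$, we have $N(n,L)=\Theta(Ln^2)$.*

PROOF. The upper bound is Proposition 1. For $L<6$, it suffices to take equally spaced points on a line, since all their intervals are $1$-clusters.

Let $L\ge6$. Take $K=\lfloor L/6\rfloor$ and $s=\lfloor n/(24K)\rfloor$, and choose $P$ so that there are $n$ points. Then $P\ge n/3$, $K\ge L/12$ and $Ks\ge n/48$.

Apply Proposition 3 with $\ell=3\lambda$ and $K\le\lambda<2K$, so that $\ell<L$. The cluster determines $k$. It determines its last spine point, of height $(2m+3\lambda)s+c$. It also determines the last leg that it contains entirely, whose label is $m+\lambda$. Hence it determines $k,c,m$ and $\lambda$, and we obtain $PsK^2\ge Ln^2/1728$ distinct clusters. □

## 4. Paths through a cluster

A small perturbation of $\delta$ preserves the strict inequalities (1), and so does an increasing change of scale. For the upper bound, we may thus assume that the values of $\delta$ on pairs are $1,\dots,\binom n2$. Then $\Gamma_t$ is obtained from $\Gamma_{t-1}$ by adding a single edge $e_t$.

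In this section, $C$ is an $\ell$-cluster with $\ell\ge100$, the points $x,y$ belong to $C$, and $d=d_t$.

**Proposition 5.**

(i) If $x=w_0,\dots,w_m=y$ is a walk with $m\le2\ell$, and $d(x,y)\ge\ell+2$, then there are indices $i,j$ with $j-i\ge d(x,y)$ and $w_{i+1},\dots,w_{j-1}\in C$.

(ii) If $d(x,y)\le2\ell$, then $x$ and $y$ are joined inside $C$ by a path of length at most $\max\{\ell,d(x,y)\}$.

PROOF. If $x$ and $y$ are close, take a shortest path at the time when they become close. It lies in $C$ by (WC). This proves (ii) when $d(x,y)\le\ell$.

(i). By (WC), $w_\ell\in C$. Let $i<\ell$ be the largest index with $w_i\notin C$, or $0$ if there is none. Let $j>\ell$ be the smallest index with $w_j\notin C$, or $m$ if there is none. By (WC), a point of $C$ close to $w_i$ is close to $x$, and a point of $C$ close to $w_j$ is close to $y$.

In the walk $w_i,\dots,w_j$, replace the part ending at $w_{\min(i+\ell,\,j-1)}$ by a path from $x$, inside $C$, of length at most $\ell$. Then replace the last $\ell$ edges (all of them, if there are fewer) by a path to $y$ of length at most $\ell$. We obtain $d(x,y)\le\max\{\ell+1,j-i\}$.

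(ii). If $d(x,y)=\ell+1$, a shortest path lies in $C$ by (WC). If $d(x,y)\ge\ell+2$, apply (i) to a shortest path. □

A *boundary point* of $C$ at time $t$ is a point of $C$ with a neighbour outside $C$ in $\Gamma_t$.

**Proposition 6.**

(i) If $p$ is a boundary point, $d(x,p)\le\ell+i$ and $d(y,p)\le\ell+j$ with $0\le i,j\le\ell$, then $d(x,y)\le\ell+i+j+2$.

(ii) Assume that $d(x,y)\ge\ell+2$. Let $x'\notin C$ be within $\ell/4$ of $x$. Let $y'$ be either $y$, or a point outside $C$ within $\ell/4$ of $y$. Then
$$d(x',y')\ge\min\{3\ell/2,\ d(x,y)-2+d(x',C)+d(y',C)\}.$$

(iii) If $x,y$ are boundary points and $d_t(x,y)\le\ell+j$ with $0\le j\le\ell/4$, then $d_{t-1}(x,y)\le\ell+j+1$.

(iv) If $z\notin C$, $d(z,C)\le11$, $d(x,z)\le\ell$ and $d(y,z)\le3\ell/2$, then $d(x,y)\le\max\{d(y,z),\ell+36\}$.

(v) Assume that $\ell+5\le d(x,y)\le5\ell/4$, and that each point of $C$ is within $\ell+1$ of $x$ or $y$. Let $C'\ni x,y$ be a set of diameter at most $d(x,y)+6$, each of whose points is joined to $x$ or $y$ inside $C'$. Then each point of $C'$ is within $11$ of $C$.

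PROOF. (i). By Proposition 5-(ii), there are points of $C$ within $\ell-1$ of $p$ and within $i+1$ of $x$ and $j+1$ of $y$, respectively. Both are close to an outside neighbour of $p$, hence to each other.

(ii). If $d(x',y')\le3\ell/2$, concatenate shortest paths from $x$ to $x'$, from $x'$ to $y'$ and from $y'$ to $y$. The segment given by Proposition 5-(i) must lie between $x'$ and $y'$, and the inequality follows.

(iii). Take a path inside $C$ of length at most $\ell+j$ from $x$ to $y$. If its length is less than $\ell$, apply (WC) to an outside neighbour of $x$. Otherwise its first $j+1$ edges and its last $j+1$ edges are disjoint. By symmetry, we may assume that the last ones avoid $e_t$. They start at a point $w$ with $d_t(x,w)\le\ell-1$, and (WC) gives $d_{t-1}(x,w)\le\ell$.

(iv). Let $q$ be a point of $C$ nearest to $z$, and let $\lambda=d(y,z)$. If $\lambda\le\ell+12$, apply (i) at the boundary point $q$. Otherwise $d(y,q)\ge\lambda-11\ge\ell+2$. Apply Proposition 5-(i) to a shortest walk from $y$ through $z$ to $q$. We get $j\le\lambda$ and $i\le11$, so $w_{\lambda-\ell}\in C$. This point is close to $z$, hence to $x$. Thus $d(x,y)\le\lambda$.

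(v). Otherwise some $w\in C'$ satisfies $d(w,C)=12$. Let $q\in C$ be nearest to $w$, with, say, $d(q,x)\le\ell+1$. By (i) at $q$, we have $d(q,y)\ge d(x,y)-3$. Then (ii) gives $d(w,y)\ge d(x,y)+7$, a contradiction. □

We also need to cover $S$ by sets that remain connected as the graph grows.

**Proposition 7.** Let $2\le h\le n$, and call a point *active* at time $t$ if its component in $\Gamma_t$ has at least $h$ points. Then $S$ is covered by $O(n/h)$ subtrees of the minimum spanning tree, called *$h$-pieces*, with at most $3h$ points each. For each piece $X$, the set $X_t$ of its active points is connected by edges of $X$ that belong to $\Gamma_t$.

PROOF. Let $F$ be the forest of the edges $e_t$ that join two components of $\Gamma_{t-1}$, at least one of which has fewer than $h$ points. By induction, the components of $\Gamma_t$ with fewer than $h$ points are components of $F\cap\Gamma_t$, and all other components of $F\cap\Gamma_t$ have at least $h$ points. No edge of $F$ joins two of the latter. Hence the active points of each tree of $F$ are connected in $F\cap\Gamma_t$.

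Each tree of $F$ has at least $h-1$ edges. Split it into edge-disjoint subtrees having between $h-1$ and $3(h-1)$ edges, by repeatedly removing branches at a lowest vertex with at least $h-1$ edges below it. These subtrees are the pieces. □

Suppose that a function $\varphi_t$ on $S$ is nonincreasing in $t$ and varies by at most $1$ along the edges of $\Gamma_t$. It follows from the connectedness of $X_t$ that

$$t\ \mapsto\ \max_{x\in X_t}\varphi_t(x)+|X\setminus X_t|\quad\text{is nonincreasing,} \tag{3}$$

where the value is $\infty$ when $X_t$ is empty.

## 5. Clusters with two poles

In this section and the next, $n$ is large, $10^3\sqrt n\le L\le n$, and $g=\lceil L/\sqrt n\,\rceil$. Thus $10^3\le g\le L/100$. We count the sets $C$ with at least two points that are $\ell$-clusters for some $\ell\in[L,2L)$.

**Notation 2.** For each such $C$, fix an order $\ell$, a diametral pair $a,b$, and a shortest path from $a$ to $b$ at the birth $t$. This path, called the *axis*, lies in $C$ and contains $e_t$. We name its ends so that $e_t$ is at least as near to $a$ as to $b$.

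Choose $g$-pieces $A\ni a$ and $B\ni b$, and put $\alpha=C\cap A$ and $\beta=C\cap B$. The *type* of $C$ is $(A,\alpha,B,\beta)$. Let
$$D_\sigma=\max\{d_\sigma(x,y): x\in\alpha,\ y\in\beta\},$$
and let $\theta<t$ be the last time with $D_\theta>\ell+2g$.

By Proposition 1, the type and the order determine $C$. On a $g$-piece, $\delta_\ell$ coincides with the subdominant ultrametric of $\delta$. By (1), the nonempty traces of our clusters on the piece are balls of this ultrametric, so there are fewer than $6g$ of them. Hence there are $O(n^2)$ types.

Call $C$ *regular* if $D_\theta<\infty$, $\alpha\ne A_\theta$ and $\beta\ne B_\theta$.

**Proposition 8.** There are $O(n^{5/2})$ clusters that are not regular.

PROOF. Assume first that $D_\theta=\infty$. Then $\theta+1$ is the first time at which $D$ is finite, and it depends only on the type. If $D_{\theta+1}>\ell$, there are at most $2g$ possible orders for each type. Otherwise $t=\theta+1$, and $e_t$ joins two components. Its ends then form a diametral pair, so $t$ and $\ell$ determine $C$. These two cases give $O(n^2g+nL)$ clusters.

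Assume now that $D_\theta<\infty$ and, by symmetry, that $\alpha=A_\theta$. Fix $A$, $B$ and $\beta$, in $O(n^2/g)$ ways. By (3), the function
$$f(\sigma)=\max\{d_\sigma(x,y):x\in A_\sigma,\ y\in\beta\}+|A\setminus A_\sigma|$$
is nonincreasing. The integer $j=\ell+2g+|A\setminus\alpha|$ satisfies $f(\theta)>j\ge f(\theta+1)$. So $j$ determines $\theta$, then $\alpha$ and $\ell$. This gives $O(n^2L/g)$ clusters. □

Let $C$ be regular. At time $\theta$, the set $\alpha\cup\beta$ lies in a component with more than $\ell$ points, so $\alpha\subsetneq A_\theta$ and $\beta\subsetneq B_\theta$. Let $p\in\alpha$ be the end of the earliest edge of $A$ that leaves $\alpha$, and define $p'\in\beta$ likewise. These two *poles* depend only on the type, and they are boundary points from time $\theta$ on.

The pole $p$ has an outside neighbour in $A_\theta$, hence within $3g$ of $a$. This neighbour is not close to $b$ at time $t$, so

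$$d_t(a,b)>\ell-3g. \tag{4}$$

Proposition 6-(iii) gives $d_\theta(p,p')\le\ell+2g+1$. Applying Proposition 6-(i) at $p$ and then at $p'$, we find that, at each time $\sigma\ge\theta$,

$$d_\sigma(a,x)\le\ell+3g\quad\text{for all }x\in C\text{ close to }p'. \tag{5}$$

**Definition 3.** A regular cluster is *tripolar* if it contains a point $q$ with $d_\theta(q,p)\ge\ell+2$ and $d_\theta(q,p')\ge\ell+2$. It is *bipolar* otherwise.

**Proposition 9.** There are $O(n^{5/2})$ bipolar clusters.

PROOF. Let $k$ be the multiple of $g$ with $g<k-\ell\le2g$. Sort the bipolar clusters according to $k$ and to the residue of $\ell$ modulo $100$. There are $O(L/g)=O(\sqrt n)$ classes, so it suffices to show that each has $O(n^2)$ members.

Fix a class, and discard the member of smallest order in each type. For a remaining member $C$, let $s=\mathrm{diam}_{\delta_k}(C)$. Call a pair $x,y\in C$ *extreme* if $\delta_k(x,y)=s$, that is, if $d_{s-1}(x,y)>k$. Until further notice, distances are taken at time $s-1$.

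*Step 1: the shape of $C$.* Let $C_0$ be the discarded member of the same type, of order $\ell_0\le\ell-100$. Since $D_s\le k\le\ell_0+2g$, the time $s-1$ is at least the time $\theta$ of both clusters.

By Proposition 6-(iii), $d(p,p')\le k+1$. Each point of $C$ is within $\ell+1$ of a pole, so two applications of Proposition 6-(i) bound the diameter of $C$ by $\max\{\ell,d(p,p')\}+6$. This diameter exceeds $k$. Hence $d(p,p')\ge k-5$, and the diameter is at most $d(p,p')+6\le k+7$.

By Proposition 5-(ii), each point of $C$ is joined to a pole inside $C$. Proposition 6-(v), applied to $C_0$ and the poles, then shows that $C$ lies within $11$ of $C_0$. By Proposition 6-(i), $C_0$ is the union of two sets of diameter at most $\ell_0+4$. So $C$ is the union of two sets of diameter at most $\ell-74$. In particular, for any extreme pair $x,y$, each point of $C$ is within $\ell-74$ of $x$ or $y$.

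Let $\mathscr B$ be the set of remaining members with this value of $s$. If $C,C'\in\mathscr B$ share an extreme pair $x,y$, and $C'$ has order $\ell'$, then Proposition 6-(v) applies to the cluster $C'$ and the set $C$. It gives:

$$\text{each point of }C\text{ is within }11\text{ of }C'\text{, and thus within }\ell'\text{ of }x\text{ or }y. \tag{6}$$

*Step 2: a pair that determines $C$.* Choose an extreme pair $x,y$ of $C$ that lies in as few members of $\mathscr B$ as possible. We claim that each such member $C'$ contains $C$.

Suppose that $z\in C\setminus C'$. By (6), we may assume that $d(x,z)\le\ell'$. Proposition 6-(iv) for $C'$ gives $k<\max\{d(y,z),\ell'+36\}$, so the pair $z,y$ is extreme. This pair does not lie in $C'$. By the choice of $x,y$, some $C''\in\mathscr B$, of order $\ell''$, contains $z$ and $y$ but not $x$. By (6), $d(x,C'')\le11$ and $d(x,z)\le\ell''$.

The roles of $(C',x)$ and $(C'',z)$ are now symmetric, so assume that $\ell'\ge\ell''$. Consider the time $\sigma=\delta_{\ell'}(x,y)\ge s$. By (WC) for $C'$, we have $d_\sigma(z,y)>\ell'$. If $\ell''=\ell'$, this contradicts (WC) for $C''$. Otherwise $\ell''\le\ell'-100$, and Proposition 6-(iv) for $C''$ gives $d_\sigma(z,y)\le\max\{\ell',\ell''+36\}=\ell'$, again a contradiction.

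The chosen pair therefore determines $s$, and it determines $C$ as the smallest member of $\mathscr B$ that contains it. □

## 6. Clusters with three poles

Let $C$ be tripolar. We first express that $a$ and $b$ are about equally far from a third extremity of $C$.

**Notation 4.** Let $\tau\in[\theta,t]$ be the first time from $\theta$ on at which $C$ induces a connected subgraph. If $\tau=\theta$, we say that $C$ is of the *first kind*, and we take $q$ as in Definition 3. Otherwise $C$ is of the *second kind*, and $q$ denotes an end of $e_\tau$.

Let $Q$ be an $\lfloor L/12\rfloor$-piece containing $q$. By (4), we have $q\in Q_\tau$. Put

$$E_\sigma(x)=\max_{w\in Q_\sigma}d_\sigma(x,w)+|Q\setminus Q_\sigma|,\qquad \kappa=\ell+\max_{w\in Q_\tau}d_\tau(w,C)+|Q\setminus Q_\tau| .$$

By (3), $E_\sigma(x)$ is nonincreasing in $\sigma$. Moreover $\kappa\le3L$.

**Proposition 10.**

(i) $E_t(x)\le\kappa+d_t(x,C)$ for all $x\in S$.

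(ii) For the first kind, $E_\theta(x)\ge\kappa+d_\theta(x,C)$ for all $x\notin C$ within $L/4$ of a pole at time $\theta$.

(iii) For the second kind, $\kappa=\ell+|Q\setminus Q_\tau|$.

(iv) $E_t(a)\le\kappa\le E_\theta(a)+3g$.

PROOF. (i) follows from (3) and from the fact that $C$ has diameter at most $\ell$ at time $t$.

(ii). Apply Proposition 6-(ii) to the pole and $q$. Take for $y'$ a point of $Q_\theta$ farthest from $C$, or $q$ itself if $Q_\theta\subseteq C$.

(iii). The ends of $e_\tau$ are not close at time $\tau-1$, by Proposition 5-(ii). By (WC), all points within $\ell-1$ of $q$ at time $\tau$ belong to $C$. In particular, $Q_\tau\subseteq C$.

(iv). The first inequality is a case of (i). Let $z\in A_\theta$ be an outside neighbour of $p$. We have $E_\theta(z)\ge\kappa$, by (ii) for the first kind, and because $d_\tau(z,q)\ge\ell$ for the second kind. Finally, $d_\theta(a,z)\le3g$. □

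The next proof uses three classical devices. These are the ball-growing argument of Awerbuch [1], averaging over the vertices of long shortest paths as in [10, 4], and counting the decreases of a distance, which is the incremental form of the argument of Even and Shiloach [8].

**Proposition 11.** There are $O(n^{5/2}\log^4n)$ tripolar clusters.

PROOF. Let $r=\lfloor L/(100\log_2n)\rfloor$. Call $b$ the *tip* of $C$, and call the last $r$ vertices of the axis its *relays*. By (4), the axis avoids $e_t$ between a relay $v$ and $b$. As $a$ and $b$ are not close at time $t-1$, we obtain

$$d_t(a,v)<d_{t-1}(a,v). \tag{7}$$

*Step 1: reduction to neighbouring tips.* Denote by $R_t(b,\eta)$ the ball of centre $b$ and radius $\eta$ for $d_t$. Some $\eta\in\{0,2r,\dots,2r\lfloor\log_2n\rfloor\}$ satisfies
$$|R_t(b,\eta+2r)|\le2|R_t(b,\eta)|,$$
since otherwise the last of these balls would have more than $n$ points. Note that $\eta\le L/50$. Let $\mu$ and $\xi$ be the powers of two with $\mu\le|R_t(b,\eta)|<2\mu$ and $\xi\le t-\theta<2\xi$.

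Fix $a$, $Q$, the kind, $\eta$, $\mu$ and $\xi$, in $O(n^2L^{-1}\log^3n)$ ways, and let $\mathscr F$ be the corresponding family. It suffices to prove that $|\mathscr F|=O(gn\log n)$.

For $\nu\in S$, let $\mathscr F_\nu$ consist of the members with $\nu\in R_t(b,\eta)$. Let $Y(\nu)$ be the set of their tips, and $V(\nu)$ the set of their relays. Each member lies in at least $\mu$ families $\mathscr F_\nu$.

Balls grow with time. By considering the last-born member with a given tip, we see that each point lies in fewer than $2\mu$ sets $Y(\nu)$. Likewise, each point lies in fewer than $4\mu$ sets $V(\nu)$, since $R_t(b,\eta)\subseteq R_t(v,\eta+r)\subseteq R_t(b,\eta+2r)$ for a relay $v$. The required bound on $|\mathscr F|$ therefore follows, by summing over $\nu$, from

$$|\mathscr F_\nu|=O\big(g\,|Y(\nu)|+gL\,|V(\nu)|/r\big). \tag{8}$$

*Step 2: two monotone sequences.* Fix $\nu$, and call *slot $j$* the time interval $(j\xi,(j+1)\xi]$. A member born in slot $j$ satisfies $(j-2)\xi<\theta\le j\xi<t$. By (5), $\ell<d_{j\xi}(a,b)\le\ell+3g$. So at most $3g$ members with a given tip are born in each slot.

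For each tip, discard its members born in the first slot where it occurs and in the next two slots. This removes at most $9g|Y(\nu)|$ members. Let $Y_j$ be the set of tips of all members of $\mathscr F_\nu$ born by time $j\xi$. The tip of a remaining member born in slot $j$ belongs to $Y_{j-2}$.

Put $F_j=\min\{E_{j\xi}(a),3L\}$, with $F_j=3L$ for $j<0$. By Proposition 10-(iv), each member born in slot $j$ satisfies

$$F_{j+1}\le\kappa\le F_{j-2}+3g. \tag{9}$$

Let $\Psi_j$ be the largest of $F_{j-2}+3g$ and of the numbers $E_{j\xi}(y)$ with $y\in Y_j$. By Proposition 10-(i) and (9), a point $y\in Y_{j+1}\setminus Y_j$ satisfies $E_{(j+1)\xi}(y)\le F_{j-2}+3g$. Thus both $(F_j)$ and $(\Psi_j)$ are nonincreasing, with values in $[0,4L]$. For $j\ge3$, put

$$\Delta_j=(\Psi_{j-2}-\Psi_{j+1})+(F_{j-4}-F_{j+1})+\big(|Q_{(j+1)\xi}|-|Q_{(j-2)\xi}|\big).$$

Then $\sum_j\Delta_j=O(L)$.

*Step 3: the orders within a slot.* Let $C$ and $C^+$ be remaining members born in slot $j$, and mark the data of $C^+$ with a plus sign. We claim that $i=\ell^+-\ell$ satisfies

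$$i\le\Delta_j+6g. \tag{10}$$

For the second kind, this follows from (9) and Proposition 10-(iii). Consider the first kind, assume that $i>3g$, and write $d=d_{j\xi}$. The set $Y_{j-2}$ contains $b$ and $b^+$, and its points are within $2\eta$ of each other from time $(j-2)\xi$ on.

Let $y\in Y_{j-2}$. A point of $C$ nearest to $y$ is close to $p'$, so (5) gives
$$d(a,y)\le\ell+3g+d(y,C).$$
On the other hand, if $y=b^+$ or $y\notin C^+$, then
$$d(a,y)\ge\ell^++d(y,C^+).$$
This is clear for $b^+$. If $y\notin C^+$, then $d(a,y)>\ell^+$ by (WC), since $d(a,b^+)>\ell^+$. Let $w$ be at distance $\ell^+$ from $a$ on a shortest path to $y$. Either $d(w,y)\ge2\eta\ge d(y,C^+)$, or $w$ is within $4\eta$ of $b^+$ and belongs to $C^+$ by (WC). The inequality holds in both cases.

For such a point $y$, we deduce that $d(y,C)\ge d(y,C^+)+i-3g>0$. Proposition 10-(ii) then yields

$$\Psi_{j-2}\ge E_\theta(y)\ge\kappa+d(y,C^+)+i-3g .$$

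The case $y=b^+$ shows that the inequality between the outer terms also holds when $y\in C^+$. Let $\Omega=F_{j-4}+3g$, so that $\kappa^+\le\Omega$ by (9). By Proposition 10-(i) for $C^+$, every $y\in Y_{j-2}$ satisfies

$$E_{(j+1)\xi}(y)\le\Omega+(\Psi_{j-2}-\kappa-i+3g).$$

The bracket is nonnegative, and all other terms defining $\Psi_{j+1}$ are at most $\Omega$. So the right-hand side bounds $\Psi_{j+1}$. Since $\kappa\ge F_{j+1}$, we obtain (10).

*Step 4: the members with a given relay.* Fix $v\in V(\nu)$, and consider the remaining members that have $v$ as a relay. Put $u=d_t(a,v)$. By (7), $u$ is a strictly decreasing function of the birth $t$. Moreover, $u$ and $\ell$ determine $C$ by Proposition 1, since two tips are then within $2r$ of each other.

Let $U_j$ be the number of integers in the smallest interval that contains the values of $u$ for slot $j$. These intervals are disjoint, so $\sum_jU_j\le2L$.

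No two members $C,C^+$ born in the same slot satisfy both $u^+\ge u+7g$ and $\ell^+\ge\ell+7g$. Indeed, we would have $\theta<t^+<t$. By (4), the axis of $C^+$ has a vertex $w$, between $v$ and $b^+$, with $d_{t^+}(a,w)=\max\{u^+,\ell+4g\}$. At time $t^+$, this vertex is within $r+2\eta+3g\le\ell$ of both $p'$ and $b$, so $w\notin C$ by (5). However,
$$d_t(a,w)\le u+\max\{0,\ell+4g-u^+\}\le\ell,$$
so $w\in C$ by Proposition 1.

Consequently, each value of $\ell-u$ occurs at most $7g$ times in a slot. By (10), the number of members born in slot $j$ is at most both
$$7g(U_j+\Delta_j+6g)\quad\text{and}\quad U_j(\Delta_j+6g+1).$$
Using the first bound when $\Delta_j>g$ and the second one otherwise, we get $O(g(U_j+\Delta_j))$ members. Summing over $j$ gives $O(gL)$ members with relay $v$. As each member has $r$ relays, (8) follows. □

**Theorem 12.** *For every dissimilarity on $n$ points, the Bandelt and Dress weak hierarchies of all the $\delta_\ell$ contain together $O(n^{5/2}\log^5n)$ distinct clusters. For some dissimilarities, they contain $\Omega(n^{5/2})$ distinct clusters.*

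PROOF. By Proposition 1, the singletons and the orders $\ell\le 10^3\sqrt n$ contribute $O(n^{5/2})$ clusters. The other orders up to $n-1$ are covered by $O(\log n)$ intervals $[L,2L)$, to which Propositions 8, 9 and 11 apply. For $\ell\ge n-1$, we have $\delta_\ell=\delta_{n-1}$. The lower bound is Theorem 4 with $L=\lfloor\sqrt n\rfloor$. □

## 7. Discussion

Theorems 4 and 12 delimit the extent to which the nesting theorem of [3] can be carried over to weak hierarchies. In the worst case, the number of clusters grows in proportion to $Ln^2$ until $L$ reaches $\sqrt n$. All later orders together multiply this worst-case number by at most a polylogarithmic factor.

**Remark 1 (Filtrations).** The filtrations $(\mathcal V_\ell)$ and $(\mathcal W_\ell)$ of [3] consist of subfamilies of a single weak hierarchy. For the dissimilarity of Theorem 4 with $L=\lfloor\sqrt n\rfloor$, any filtration by weak hierarchies contains only a proportion $O(n^{-1/2})$ of the clusters of the sequence. At least $\Omega(\sqrt n)$ weak hierarchies are needed to cover them all. This dissimilarity may be taken to be a metric, since adding a large constant to its nonzero values changes no cluster.

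**Remark 2 (Successive differences).** Threshold graphs also settle the conjecture of [3, Remark 13] that $\|\delta_\ell-\delta_{\ell+1}\|_1$ is nonincreasing in $\ell$. Let $\delta$ equal $1$ on the edges of a connected graph and $2$ on the other pairs. Then this norm, summed over unordered pairs, counts the pairs at graph distance $\ell+1$. Two complete graphs on $h$ vertices joined by one edge have $2(h-1)$ pairs at distance $2$ and $(h-1)^2$ pairs at distance $3$. The conjecture thus fails for $h\ge4$.

Two questions are left open.

1 – Can the logarithmic factors be removed from Theorem 12?

2 – Does the exponent $5/2$ decrease for Euclidean distances in a fixed dimension, or for Robinsonian dissimilarities [5, 9]?
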